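# The Exact Worst-Case Error Constant of Simultaneous Double Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous double Q-learning (SDQ) updates two Q-tables from every sample, each table choosing the greedy action for the other. Na and Lee bounded its error under a constant step-size $\alpha$ by a transient plus $120\alpha^{1/2}|\mathcal S\times\mathcal A|d_{\min}^{-9/2}(1-\gamma)^{-11/2}$. We replace this term by

$$\sqrt{\frac{\pi\alpha\ln|\mathcal A|}{2(1-\gamma)^3}}$$

plus an explicit term of lower order in $1/(1-\gamma)$. The bound holds at every iteration and for every $\alpha\in(0,1)$. A matching lower bound shows that the constant $\sqrt{\pi/2}$ is optimal for every $|\mathcal A|\ge2$, both for independent samples and along a Markov trajectory. The results include ordinary Q-learning, for which the published upper and lower bounds differ by logarithmic factors.

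## 1. Introduction

Q-learning [1] estimates the optimal action-value function $Q^*$ of an unknown Markov decision process (MDP) from observed transitions. Its update maximizes over noisy estimates, which biases the iterates upward [2]. Double Q-learning [3] counters this bias with two tables, only one of which is updated at each step.

Na and Lee [4] introduced SDQ, in which every sample updates both tables $Q^A$ and $Q^B$. For independent samples, their switching-system analysis gives

$$\mathbb E\|Q_k^A-Q^*\|_\infty\le\frac{120\,\alpha^{1/2}n}{d_{\min}^{9/2}(1-\gamma)^{11/2}}+\frac{48\,\rho^{k-4}k^4n^{3/2}}{1-\gamma}.\tag{1}$$

Here $n=|\mathcal S\times\mathcal A|$, $\gamma$ is the discount factor, $d_{\min}$ is the smallest sampling probability, and $\rho=1-\alpha d_{\min}(1-\gamma)$. Under the same assumptions, we prove

$$\mathbb E\|Q_k^A-Q^*\|_\infty\le\sqrt{\frac{\pi\alpha\ln|\mathcal A|}{2(1-\gamma)^3}}+\frac{14\sqrt{\alpha\ln(2n)}}{1-\gamma}+\frac{3\left(\rho^k+k(1-\rho)\rho^{k-1}\right)}{1-\gamma}.\tag{2}$$

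The contributions are the following.

**(a)** We prove (2), a high-probability version, and a version for a single Markov trajectory. The terms that persist as $k\to\infty$ involve neither $d_{\min}$ nor a mixing time.

**(b)** We construct ergodic MDPs whose overestimation bias matches the first term of (2) up to a factor arbitrarily close to one. This also gives the leading constant, $\pi/2$, of the sample complexity with a constant step-size.

**(c)** We show that both tables of SDQ merge with Q-learning run on the same data. Any reduction of the maximization bias by SDQ is therefore temporary.

## 2. Related works

Finite-time bounds for double Q-learning appear in [5, 6]. For SDQ we know of no improvement of (1).

Much more is known for Q-learning. Wainwright [7] obtained a sample complexity of order $(1-\gamma)^{-5}\varepsilon^{-2}$ by monotone comparison. Li et al. [8] proved that $(1-\gamma)^{-4}\varepsilon^{-2}$ is the correct order up to logarithmic factors. Peng [9] sharpened their trajectory bound using hitting times. Lee [10] bounds the positive and negative errors separately through switching systems. Zhang et al. [11] show that nonsmoothness, such as a tie between optimal actions, produces a bias of order $\sqrt\alpha$. None of these works determines the logarithmic factor or the constant in the worst-case error.

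We use several existing ideas:

- The inequalities that control $Q^A-Q^B$ are applied to the mean dynamics in [4]. We apply them to the sampled update, where the reward noise cancels.
- Bounding the error from below through a fixed optimal policy is standard [7–10].
- Hard instances with tied actions appear in [8], reduction to additive Gaussian noise in [11], and time reversal of the behavior chain in [9].
- Our exponential-moment recursion is a risk-sensitive Bellman inequality in the sense of [12]. Its treatment rests on the risk-sharing inequality for entropic risk [13], which takes the place of the usual total-variance argument [14].

The exact constant comes from two new steps. The upper bound gives the reward at each depth its own temperature. The lower bound uses a decision tree with a noisy self-loop at every leaf.

## 3. Preliminaries

### 3.1. Markov decision problem

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. We write $z=(s,a)$ for a state-action pair. The optimal values satisfy

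$$Q^*(z)=\sum_{s'}P(s'|z)\big(r(z,s')+\gamma V^*(s')\big),\qquad V^*(s)=\max_aQ^*(s,a).$$

We fix a deterministic optimal policy $\pi^*$.

### 3.2. Entropic functional

For a bounded random variable $X$ and a *temperature* $\tau>0$, let $\mathcal E_\tau[X]=\tau\ln\mathbb Ee^{X/\tau}$.

**Lemma 1.**

1. $\mathcal E_\tau[X]$ is monotone and convex in $X$, nonincreasing in $\tau$, and at least $\mathbb EX$. Also $\mathcal E_\tau[X+c]=\mathcal E_\tau[X]+c$.
2. $\mathcal E_{\tau+\tau'}[X+X']\le\mathcal E_\tau[X]+\mathcal E_{\tau'}[X']$.
3. $\mathcal E_\tau[\max_{i\le N}X_i]\le\max_i\mathcal E_\tau[X_i]+\tau\ln N$.
4. If $|X|\le c$, then $\mathcal E_\tau[X]\le\mathbb EX+c^2/(2\tau)$.
5. Suppose $\mathcal E_\tau[X_i]+\tau\Lambda\le b$ for all $i\le N$. Then $\mathbb P(\max_iX_i>b)\le Ne^{-\Lambda}$. If also $\Lambda\ge\ln N$, then $\mathbb E\max_iX_i\le b$.

*Proof.* Parts 1 and 2 follow from Jensen's and Hölder's inequalities. Part 3 bounds a maximum of exponentials by their sum. Part 4 is Hoeffding's lemma. Part 5 follows from Markov's inequality and parts 1 and 3. ∎

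### 3.3. Assumption and Definition

Sample $k$ consists of a pair $z_k$, a next state $s'_k\sim P(\cdot|z_k)$ and the reward $r_{k+1}=r(z_k,s'_k)$. The $\sigma$-field $\mathcal F_k$ is generated by the earlier samples.

**Assumption 1 (sampling).** One of the following holds, with $d(z)>0$ for all $z$.

- *I.i.d. model.* The samples are independent and $z_k\sim d$.
- *Trajectory model.* $z_{k+1}=(s'_k,a_{k+1})$, with actions drawn from a fixed behavior policy. The chain $(z_k)$ is irreducible and starts from its stationary distribution $d$.

**Assumption 2 (step-size).** The step-size $\alpha\in(0,1)$ is constant.

**Assumption 3 (normalization).** $|r|\le1$, and the fixed initial tables satisfy $\|Q_0^A\|_\infty,\|Q_0^B\|_\infty\le1$.

**Definition 3.1.** Let $n=|\mathcal S\times\mathcal A|$, $L=\ln|\mathcal A|$, $H=1/(1-\gamma)$, $d_{\min}=\min_zd(z)$, and

$$\rho=1-\alpha d_{\min}(1-\gamma),\qquad\theta_k=\rho^k+k(1-\rho)\rho^{k-1}.$$

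In the trajectory model, $t_{\rm cover}$ is the least $t$ such that, from every starting pair, $z_0,\dots,z_{t-1}$ include all pairs with probability at least $1/2$.

## 4. Simultaneous double Q-learning (SDQ)

### 4.1. Algorithm

Let $a_k^A$ and $a_k^B$ maximize $Q_k^A(s'_k,\cdot)$ and $Q_k^B(s'_k,\cdot)$, with ties broken by a fixed rule. SDQ [4] changes only the entry $z_k$:

$$\begin{aligned}Q_{k+1}^A(z_k)&=(1-\alpha)Q_k^A(z_k)+\alpha\big(r_{k+1}+\gamma Q_k^A(s'_k,a_k^B)\big),\\Q_{k+1}^B(z_k)&=(1-\alpha)Q_k^B(z_k)+\alpha\big(r_{k+1}+\gamma Q_k^B(s'_k,a_k^A)\big).\end{aligned}$$

By induction all entries stay in $[-H,H]$. Equal initial tables give ordinary Q-learning, so every result below applies to it. Every statement about $Q^A$ also holds for $Q^B$.

### 4.2. Finite-time error bounds

**Theorem 4.1.** In the i.i.d. model, put

$$B_k(\Lambda)=\sqrt{\tfrac\pi2\alpha LH^3}+14H\sqrt{\alpha\Lambda}+3H\theta_k.$$

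For every $k\ge0$, we have $\mathbb E\|Q_k^A-Q^*\|_\infty\le B_k(\ln(2n))$. For every $k\ge0$ and $\delta\in(0,1)$, we have $\|Q_k^A-Q^*\|_\infty\le B_k(\ln(3n/\delta))$ with probability at least $1-\delta$.

**Theorem 4.2.** In the trajectory model, for every $k\ge0$,

$$\mathbb E\|Q_k^A-Q^*\|_\infty\le\sqrt{\tfrac\pi2\alpha LH^3}+H\sqrt{2\alpha\ln(2n)}+2\alpha H^2+4H\Big(1-\frac{\alpha}{4H}\Big)^{\lfloor k/t_{\rm cover}\rfloor}.$$

Both proofs are in Appendix B.3. The next theorem, proved in Appendix C, shows that their common leading term cannot be reduced.

**Theorem 4.3.** Let $|\mathcal A|\ge2$ and $\eta\in(0,1)$. There are a state space $\mathcal S$ and $\gamma_0<1$, depending only on $|\mathcal A|$ and $\eta$, with the following property. For each $\gamma\in[\gamma_0,1)$ there are an MDP on $\mathcal S\times\mathcal A$ with $|r|\le1$, a pair $z$ and $\alpha_0>0$ such that

$$\liminf_{k\to\infty}\mathbb E\big[Q_k^A(z)-Q^*(z)\big]\ge(1-\eta)\sqrt{\tfrac\pi2\alpha LH^3}$$

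for all $\alpha\le\alpha_0$ and all initial tables. The MDP is irreducible and aperiodic under the uniform behavior policy. The inequality holds along a trajectory of that policy, for i.i.d. samples from its stationary distribution, and for i.i.d. uniform samples.

Say that $k_0$ samples *suffice for accuracy $\varepsilon$* if one constant step-size gives $\mathbb E\|Q_k^A-Q^*\|_\infty\le\varepsilon$ for all $k\ge k_0$. This is required for all MDPs and initial tables with the given $\mathcal S,\mathcal A,\gamma,d$.

**Corollary 4.4.** Consider the i.i.d. model as $\varepsilon\to0$.

(i) A sufficient number of samples is

$$(1+o(1))\Big(\sqrt{\pi L/2}+14\sqrt{(1-\gamma)\ln(2n)}\Big)^2\,\frac{H^4\ln(1/\varepsilon)}{d_{\min}\varepsilon^2}.$$

(ii) For $\mathcal S,\mathcal A,\gamma$ as in Theorem 4.3 and uniform $d$, every sufficient number is at least

$$(1-o(1))(1-\eta)^2\,\frac{\pi L}2\,\frac{H^4\ln(1/\varepsilon)}{d_{\min}\varepsilon^2}.$$

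The proof is in Appendix C.6.

#### 4.2.1. Comparative convergence analysis

**SDQ.** We have $\sqrt{\pi L/2}+14\sqrt{\ln(2n)}\le120n$, and $\theta_k\le k\rho^{k-1}$ for $k\ge1$. Thus both the persistent and the transient part of (2) improve on (1), for all parameters and all $k\ge1$.

**Q-learning.** Peng's constant-step theorem [9], stated for rewards in $[0,1]$, gives accuracy $\varepsilon=64\sqrt{\alpha H^3L'}$ with $L'=\ln\frac{64nH(k+1)}{\delta\varepsilon d_{\min}}$. In our leading term, $L'$ becomes $\ln|\mathcal A|$ and the constant is optimal.

| Analysis | Sample complexity | Sampling | Lower bound matches |
|---|---|---|---|
| SDQ [4] | $\tilde O(n^2H^{12}d_{\min}^{-10}\varepsilon^{-2})$ | i.i.d. | none given |
| Double Q-learning [6] | $\tilde O(t_{\rm cover}H^7\varepsilon^{-2})$ | cover time | none given |
| Q-learning [8] | $\tilde O(H^4d_{\min}^{-1}\varepsilon^{-2})$ + mixing term | trajectory | up to logarithms |
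| Q-learning [9] | $O(H^4d_{\min}^{-1}\varepsilon^{-2}L'^2)$ + hitting term | trajectory | up to logarithms |
| This paper | $(\frac\pi2+o(1))H^4d_{\min}^{-1}\varepsilon^{-2}L\ln\frac1\varepsilon$ | i.i.d. | including the constant |

In the last row $|\mathcal A|\ge2$, and $\varepsilon\to0$ is taken before $\gamma\to1$.

**Discussion.** Optimality of the constant refers to the limits $k\to\infty$, $\alpha\to0$ and $\gamma\to1$, in that order, with a sufficiently large state space. We do not claim that the lower-order terms are optimal. The cover-time transient in Theorem 4.2 can be larger than the hitting-time transient of [9].

## 5. Framework for convergence analysis of SDQ

We compare SDQ with one Q-learning sequence. The error of that sequence supplies the leading term, and an error system controls its distance from SDQ.

### 5.1. Reference system

Let $Q_k$ be Q-learning driven by the same samples:

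$$Q_{k+1}(z_k)=(1-\alpha)Q_k(z_k)+\alpha\big(r_{k+1}+\gamma\max_aQ_k(s'_k,a)\big).$$

In the i.i.d. model we take $Q_0=0$.

In the trajectory model we use the stationary version. Extend the chain to negative times, start the recursion from zero at time $-j$, and let $j\to\infty$. The limit exists almost surely. Indeed, the sup-norm distance between two solutions never increases, and it shrinks by the factor $1-\alpha/H$ over any interval that visits all pairs. In both models $\|Q_k\|_\infty\le H$.

For $\Lambda>0$ define

$$\Sigma(\Lambda)=\sum_{t\ge0}\gamma^t\sqrt{2\alpha(\Lambda+tL)}.$$

Log-convexity of $\Gamma$ gives $\Gamma(t+\frac32)/t!\ge\sqrt{t+1/2}$. The binomial series gives $\sum_t\gamma^t\Gamma(t+\frac32)/t!=\frac{\sqrt\pi}2H^{3/2}$. Hence

$$\Sigma(\Lambda)\le\sqrt{\tfrac\pi2\alpha LH^3}+H\sqrt{2\alpha\Lambda}.\tag{3}$$

**Proposition 5.1.** For each $\Lambda>0$ there is $\tau_0>0$ such that, for all $k$, all $z$ and both signs,

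$$\mathcal E_{\tau_0}\big[\pm(Q_k(z)-Q^*(z))\big]+\tau_0\Lambda\le\Sigma(\Lambda)+\begin{cases}H\rho^k&\text{in the i.i.d. model,}\\2\alpha H^2&\text{in the trajectory model.}\end{cases}$$

The proof is in Appendix A.

### 5.2. Error system

Define, entrywise,

$$U_k=H|Q_k^A-Q_k^B|,\qquad M_k=\max\{|Q_k^A-Q_k|,\ |Q_k^B-Q_k|\}.$$

**Proposition 5.2.** For any sample sequence, if $[0,k)$ contains $c$ disjoint intervals that each visit all pairs, then

$$\|M_k\|_\infty\le4H\Big(1-\frac\alpha{2H}\Big)^c.$$

**Proposition 5.3.** In the i.i.d. model, for each $\Lambda\ge\ln(2n)$ there is $\tau>0$ such that, for all $k$ and $z$,

$$\mathcal E_\tau[M_k(z)]+\tau\Lambda\le2H\theta_k+12H\sqrt{\alpha\Lambda}.$$

Both are proved in Appendix B. By Proposition 5.2, SDQ and Q-learning have the same asymptotic bias on every MDP. This uses the shared sample in an essential way and says nothing about variants that update one randomly chosen table.

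## 6. Analysis process for convergence of SDQ

### 6.1. Overall plans

**Step 1.** The exponential moments of $Q_k$ satisfy a risk-sensitive Bellman inequality. Each maximization over actions costs $L$ times the current temperature.

**Step 2.** We divide the temperature among the future rewards. The reward at depth $t$ passes through $t$ maximizations and contributes $\gamma^t\sqrt{2\alpha(\Lambda+tL)}$. Summing gives $\Sigma(\Lambda)$.

**Step 3.** The error system contains no reward noise. It contributes only a transient and a lower-order term.

**Step 4.** For the lower bound, we let Q-learning maximize over the leaves of a deep tree. Each leaf has an optional self-loop where noise accumulates. Several such trees are linked so that noise is released at the worst possible rate over the horizon.

## 7. Conclusion

The leading term of the worst-case persistent error of SDQ is $\sqrt{\pi\alpha\ln|\mathcal A|/(2(1-\gamma)^3)}$. It is attained as an overestimation bias and is the same as for Q-learning. Two questions are left open: the exact constant when $\ln|\mathcal S|$ is comparable to $H\ln|\mathcal A|$, and the best constant achievable with decreasing step-sizes.

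## Appendix A. Convergence of the reference system

### A.1. Two lemmas

**Lemma 2.** Consider the i.i.d. model. Let $X$ and $Y(s')$, $s'\in\mathcal S$, be bounded and $\mathcal F_k$-measurable, with $\mathcal E_\tau[X]\le x$ and $\mathcal E_\tau[Y(s')]\le y(s')$. If $X'\le X+\alpha\mathbf 1\{z_k=z\}(Y(s'_k)-X)$, then

$$e^{\alpha\mathcal E_\tau[X']/\tau}\le(1-\alpha d(z))e^{\alpha x/\tau}+\alpha d(z)\sum_{s'}P(s'|z)e^{\alpha y(s')/\tau}.$$

*Proof.* Condition on sample $k$, which is independent of $\mathcal F_k$, and use convexity of $\mathcal E_\tau$. This gives

$$\mathbb Ee^{X'/\tau}\le e^{x/\tau}\Big(1+d(z)\Big[\sum_{s'}P(s'|z)e^{\alpha(y(s')-x)/\tau}-1\Big]\Big).$$

Raise both sides to the power $\alpha$ and use $(1+u)^\alpha\le1+\alpha u$ for $u\ge-1$. ∎

Fix $\Lambda>0$, write $\Sigma=\Sigma(\Lambda)$, and set

$$f_t=\gamma^t\sqrt{\frac\alpha{2(\Lambda+tL)}},\qquad\tau_h=\sum_{t\ge h}f_t,\qquad c_h=L\sum_{t>h}\tau_t.$$

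Then

$$\tau_0\Lambda+c_0=\sum_tf_t(\Lambda+tL)=\frac\Sigma2,\qquad\sum_t\frac{\alpha\gamma^{2t}}{2f_t}=\frac\Sigma2.\tag{4}$$

To treat both signs together, put $\mathcal A_+(s)=\mathcal A$ and $\mathcal A_-(s)=\{\pi^*(s)\}$.

**Lemma 3.** Fix a sign and numbers $\kappa(z)\in(0,1]$. Suppose that real numbers $F_l(z,h)$, indexed by integers $l,h\ge0$, satisfy $F_0\le0$ and

$$\begin{aligned}e^{\alpha F_{l+1}(z,h)/\tau_h}\le{}&(1-\kappa(z))e^{\alpha F_l(z,h)/\tau_h}\\&+\kappa(z)\sum_{s'}P(s'|z)\exp\Big(\frac\alpha{\tau_h}\Big[\pm\gamma^hr(z,s')+\max_{a\in\mathcal A_\pm(s')}F_l((s',a),h+1)\Big]\Big).\end{aligned}\tag{5}$$

Then, with $\bar\rho=1-(1-\gamma)\min_z\kappa(z)$,

$$F_k(z,0)\le\pm Q^*(z)+\Sigma/2+H\bar\rho^{\,k}.$$

*Proof.* Define a walk $(\hat z_j,h_j)_{j\le k}$ started at $(z,0)$, with natural filtration $\mathcal G_j$. At step $j$ it stays in place with probability $1-\kappa(\hat z_j)$. Otherwise it jumps: it draws $s'\sim P(\cdot|\hat z_j)$, records $R_{h_j}=\pm r(\hat z_j,s')$, and moves to $((s',a),h_j+1)$. Here $a$ attains the maximum in (5) for $l=k-j-1$. Set $R_t=0$ for $t\ge h_k$.

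Let

$$\Phi_j=\sum_{t<h_j}\gamma^tR_t+F_{k-j}(\hat z_j,h_j),\qquad G_j^t=\mathcal E_{f_t/\alpha}[\gamma^tR_t\mid\mathcal G_j].$$

Inequality (5) says that $\Phi_j\le\mathcal E_{\tau_{h_j}/\alpha}[\Phi_{j+1}\mid\mathcal G_j]$.

We claim that $\Phi_j\le\sum_{t<k}G_j^t$. For $j=k$ this follows from $F_0\le0$. Assume it for $j+1$. Given $\mathcal G_j$, the terms $G_{j+1}^t$ with $t<h_j$ are constants equal to $G_j^t$. The temperatures of the remaining terms sum to at most $\tau_{h_j}/\alpha$. Parts 1 and 2 of Lemma 1 and the tower property therefore give

$$\Phi_j\le\sum_{t<h_j}G_j^t+\sum_{h_j\le t<k}\mathcal E_{f_t/\alpha}[G_{j+1}^t\mid\mathcal G_j]=\sum_{t<k}G_j^t.$$

This proves the claim. At $j=0$, Lemma 1(4) and (4) yield

$$F_k(z,0)\le\mathbb E\sum_t\gamma^tR_t+\Sigma/2.$$

By the Bellman equation, $\sum_{t<h_j}\gamma^tR_t\pm\gamma^{h_j}Q^*(\hat z_j)$ is a supermartingale for the plus sign and a martingale for the minus sign. Also $\mathbb E\gamma^{h_k}\le\bar\rho^{\,k}$. Hence $\mathbb E\sum_t\gamma^tR_t\le\pm Q^*(z)+H\bar\rho^{\,k}$. ∎

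### A.2. Proof of Proposition 5.1 (i.i.d. model)

Put $F_l(z,h)=\mathcal E_{\tau_h}[\pm\gamma^hQ_l(z)]-c_h$, so that $F_0\le0$. The update target of $\pm\gamma^hQ_l(z)$ is at most

$$Y(s')=\pm\gamma^hr(z,s')+\max_{a\in\mathcal A_\pm(s')}\big(\pm\gamma^{h+1}Q_l(s',a)\big).$$

Lower the temperature from $\tau_h$ to $\tau_{h+1}$ and apply Lemma 1(3). Since $c_{h+1}+L\tau_{h+1}=c_h$, we obtain

$$\mathcal E_{\tau_h}[Y(s')]\le\pm\gamma^hr(z,s')+\max_{a\in\mathcal A_\pm(s')}F_l((s',a),h+1)+c_h.\tag{6}$$

Lemma 2 now gives (5) with $\kappa=\alpha d$. Lemma 3 and (4) finish the proof. ∎

### A.3. Proof of Proposition 5.1 (trajectory model)

By stationarity we may take $k=0$. Let $\mathcal E^z$ denote the entropic functional conditional on $z_0=z$. The table $Q_0$ is a function of $(z_l)_{l\le0}$.

*Changing the conditioning.* Let $-\nu\le0$ be the time of the last visit to a pair $z'$. By the strong Markov property of the reversed chain, the law of $Q_{-\nu}$ given $z_0=z$ is the law of $Q_0$ given $z_0=z'$. Entry $z'$ is updated at most once between times $-\nu$ and $0$, and changes by at most $2\alpha H$. Thus

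$$\mathcal E_\tau^z[\pm\gamma^hQ_0(z')]\le\mathcal E_\tau^{z'}[\pm\gamma^hQ_0(z')]+2\alpha H\gamma^h.\tag{7}$$

As this holds for every $z$, it also holds with the unconditional functional on the left.

Put $c'_h=c_h+2\alpha H\sum_{t>h}\gamma^t$ and $F(z,h)=\mathcal E_{\tau_h}^z[\pm\gamma^hQ_0(z)]-c'_h$. Form $Y$ from $Q_0$ as in A.2. By (7), inequality (6) holds with $\mathcal E^z,F,c'_h$ in place of $\mathcal E,F_l,c_h$.

*One return.* Given $z_0=z$, the two-sided path consists of i.i.d. excursions from $z$. Shifting to the next visit to $z$ therefore preserves its law. Entry $z$ at that visit equals $Q_1(z)$, so $Q_1(z)$ and $Q_0(z)$ have the same conditional law. Moreover, $s'_0$ is conditionally independent of $Q_0$.

With $x=\mathcal E_{\tau_h}^z[\pm\gamma^hQ_0(z)]$ and $y(s')=\mathcal E_{\tau_h}^z[Y(s')]$, convexity gives

$$e^{x/\tau_h}\le\sum_{s'}P(s'|z)e^{((1-\alpha)x+\alpha y(s'))/\tau_h}.$$

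Cancel $e^{(1-\alpha)x/\tau_h}$. It follows that $F_l(z,h):=F(z,h)-H\gamma^{h+l}$ satisfies (5) with $\kappa=1$, and $F_0\le0$. Letting $k\to\infty$ in Lemma 3 gives $F(z,0)\le\pm Q^*(z)+\Sigma/2$. The claim follows from (7), (4) and $c'_0+2\alpha H=c_0+2\alpha H^2$. ∎

## Appendix B. Convergence of the error system

### B.1. Proof of Proposition 5.2

Fix step $k$ and drop the time index from the sample and the tables. Let $T^A=Q^A(s',a^B)$, $T^B=Q^B(s',a^A)$, $T=\max_aQ(s',a)$, $u=\max_aU(s',a)$ and $v=\max_aM(s',a)$.

Since $a^A$ is greedy for $Q^A$,

$$T^A-T^B\le Q^A(s',a^A)-Q^B(s',a^A)\le u/H.$$

Moreover,

$$T-v-u/H\le\max_aQ^B(s',a)-u/H\le T^A\le T+v.$$

The same inequalities hold with $A$ and $B$ exchanged. The rewards cancel in all differences, so

$$\begin{aligned}U_{k+1}(z_k)&\le(1-\alpha)U_k(z_k)+\alpha\gamma\max_aU_k(s'_k,a),\\M_{k+1}(z_k)&\le(1-\alpha)M_k(z_k)+\alpha\big[\gamma\max_aM_k(s'_k,a)+(1-\gamma)\max_aU_k(s'_k,a)\big].\end{aligned}\tag{8}$$

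Let $N_k=\max\{\|M_k\|_\infty,2\|U_k\|_\infty\}$, so that $N_0\le4H$. By (8), an entry of $M$ or $2U$ updated at time $k$ becomes at most $(1-\frac\alpha{2H})N_k$. Thus $N_k$ is nonincreasing and shrinks by this factor over each interval that visits all pairs. ∎

### B.2. Proof of Proposition 5.3

Let $\omega=\sqrt{\alpha\Lambda}$. If $\omega>1/6$, the claim follows from $M_k\le2H$ by taking $\tau$ small.

Otherwise take $\tau=2\alpha/\omega$, so that $\tau L\le\tau\Lambda=2\omega$. We prove by induction that, for all $z$,

$$\mathcal E_\tau[U_k(z)]\le u_k:=H(2\rho^k+5\omega),\qquad\mathcal E_\tau[M_k(z)]\le v_k:=H(2\theta_k+10\omega).$$

Both hold at $k=0$. By parts 1 and 3 of Lemma 1, the two targets in (8) have entropic values at most

$$\begin{aligned}\gamma u_k+2\omega&=u_k-2\rho^k-3\omega,\\\gamma v_k+(1-\gamma)u_k+2\omega&=v_k-2(\theta_k-\rho^k)-3\omega.\end{aligned}$$

The recursion $\theta_{k+1}=\rho\theta_k+(1-\rho)\rho^k$ shows that $\rho^k\le\theta_k\le1$. Each right side above therefore has the form $x-g-3\omega$, where $x$ is the current bound and $g\in[0,2]$.

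Put $b=\alpha(g+3\omega)/\tau$, so that $b\le5\omega/4$. Lemma 2 bounds the new entropic value by

$$x+\frac\tau\alpha\ln\big(1-\alpha d(z)(1-e^{-b})\big)\le x-\tau d_{\min}\frac b{1+b}=x-\alpha d_{\min}\frac{g+3\omega}{1+b}\le x-\alpha d_{\min}g.$$

The last step uses $gb\le3\omega$. Since $\alpha d_{\min}=H(1-\rho)$, the final expression equals $u_{k+1}$ in the first case and $v_{k+1}$ in the second. This completes the induction. Adding $\tau\Lambda=2\omega$ to $v_k$ proves the proposition. ∎

### B.3. Proofs of Theorems 4.1 and 4.2

We have $\|Q_k^A-Q^*\|_\infty\le\|Q_k-Q^*\|_\infty+\|M_k\|_\infty$.

For Theorem 4.1, apply Lemma 1(5) to the $2n$ variables of Proposition 5.1 and to the $n$ variables of Proposition 5.3. Then use (3), $\rho^k\le\theta_k$ and $12+\sqrt2\le14$.

For Theorem 4.2, bound the first norm in the same way. Each consecutive window of $t_{\rm cover}$ samples visits all pairs with conditional probability at least $1/2$. Proposition 5.2 then gives $\mathbb E\|M_k\|_\infty\le4H(1-\frac\alpha{4H})^{\lfloor k/t_{\rm cover}\rfloor}$. ∎

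## Appendix C. The lower bound

The parameters are chosen in this order: a tolerance $\eta>0$, a grid size $J$, a tree depth $m$, the discount factor, and the step-size.

### C.1. The noise profile

Call the elements of $\mathcal X=\{j/J:j\in\mathbb Z,\ |j|<J\}$ *levels*. For a level $x$, with $\operatorname{sgn}0=0$, put

$$x^+=|x|+1/J,\qquad x^-=x-\operatorname{sgn}(x)/J,\qquad\mu_x=J(1-|x|)\mathbf 1\{x\ne0\}.$$

**Lemma 4.** There are $J$, an even function $x\mapsto\psi_x$ on $[-1,1]$, and numbers $\sigma_x\ge0$ that vanish exactly when $x^+=1$, with the following property. Set

$$\lambda_x=\frac{\sigma_x^2}{(x^+)^2-x^2},\qquad\psi_x^\uparrow=\lambda_x(\psi_{x^+}-\psi_x),\qquad\psi_x^\downarrow=\mu_x(\psi_{x^-}-\psi_x)-\psi_x.$$

Then $\psi_0\ge\sqrt\pi/2-3\eta$, and $\sigma_x+\psi_x^\uparrow+\psi_x^\downarrow\ge\eta$ for every level $x$.

*Proof.* For $t\ge0$ let

$$\sigma(t)=e^t\int_t^\infty e^{-u}u^{-1/2}du,\qquad y(t)=t\sigma(t)^2.$$

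Then $0<\sigma\le\sqrt\pi$ and $\int_0^\infty e^{-t}\sigma(t)dt=\sqrt\pi/2$. From $\sigma'=\sigma-t^{-1/2}$ we get

$$y'=\sigma^2-2\sqrt y\,(1-\sqrt y).$$

The formula $\sqrt{y(t)}=\int_0^\infty e^{-u}\sqrt{t/(t+u)}\,du$ shows that $y'>0$ for $t>0$ and that $y(t)\to1$. Also $y'(0)=\pi$. Thus $y$ is a $C^1$ diffeomorphism from $[0,\infty)$ onto $[0,1)$. Define $\tilde\sigma$ by $\tilde\sigma(y(t))=\sigma(t)$.

Choose a continuous, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\int_0^\infty e^{-t}\chi\sigma\,dt\ge\sqrt\pi/2-\eta$. Define $\varphi(1)=0$ and

$$\varphi(y(t))=e^t\int_t^\infty e^{-u}\chi(u)\sigma(u)\,du.$$

Then $\varphi\in C^1[0,1]$ vanishes near $1$. Differentiating in $t$ gives

$$\tilde\sigma+\big(\tilde\sigma^2-2\sqrt y(1-\sqrt y)\big)\varphi'-\varphi\ge0\quad\text{on }[0,1).\tag{9}$$

Take $\psi_x=\varphi(x^2)-2\eta$, and $\sigma_x=\tilde\sigma(x^2)$ when $x^+<1$. By the mean value theorem and uniform continuity of $\varphi'$,

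$$\psi_x^\uparrow+\psi_x^\downarrow=\big(\sigma_x^2-2|x|(1-|x|)\big)\varphi'(x^2)-\varphi(x^2)+2\eta+o(1),$$

uniformly in $x$ as $J\to\infty$. When $x^+<1$, the claim follows from (9). At the two extreme levels it holds because $\varphi$ vanishes near $1$. ∎

### C.2. The MDP

Each level $x$ carries a complete $|\mathcal A|$-ary tree of depth $m$, with root $o_x$. The nodes of these trees are the states. Every pair has a *nominal successor*:

- At an internal node, action $a$ leads to the $a$-th child.
- At a leaf $\ell$, action $1$ leads back to $\ell$. We call $(\ell,1)$ a *loop pair*.
- At a leaf, every other action leads to $o_x$.

All rewards at level $x$ equal $\operatorname{sgn}x$. Let $\epsilon=(1-\gamma)/\gamma$. Every pair at level $x$ moves to $o_{x^-}$ with probability $\epsilon\mu_x$. A loop pair also moves to $o_{\pm x^+}$ with probabilities

$$\tfrac12\,\epsilon\,m^{1/3}\lambda_x\,(1\pm x/x^+).$$

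The remaining probability goes to the nominal successor.

Let $\vartheta$ be $\gamma$ times the smallest probability of a nominal successor. Given $J$ and $m$, we take $\gamma$ so close to one that

$$m(1-\vartheta)\le m^{-1/6}.\tag{10}$$

From any pair at level $x$, the next level has mean $x-\epsilon(\operatorname{sgn}x-x)$. Since $\gamma H\epsilon=1$ and $1+\gamma H=H$, the Bellman equation is solved by $Q^*=Hx$ on level $x$. In particular, all actions are optimal.

Let $v(z)$ be the variance of $r(z,s')+\gamma V^*(s')$ given $z$. Conditional on a move to $o_{\pm x^+}$, the next level has variance $(x^+)^2-x^2$. So the common value $v_x$ of $v$ on the loop pairs of level $x$ satisfies

$$v_x\ge\gamma^2H^2\epsilon\,m^{1/3}\sigma_x^2=\gamma Hm^{1/3}\sigma_x^2.\tag{11}$$

Under the uniform policy all states communicate, and the loops make the chain aperiodic. Its stationary mass depends only on level and depth, because a non-root node is entered only from its parent or through its own loop. An internal node has at most $1/|\mathcal A|$ times the mass of its parent, and a leaf at most $1/(|\mathcal A|-1)$ times.

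Thus, in all three sampling schemes of Theorem 4.3, $d$ depends only on level and depth and is nonincreasing in depth.

### C.3. A lower comparison on one tree

For the reference system put $\Delta_k=Q_k-Q^*$, $W_k(s)=\max_a\Delta_k(s,a)$ and $D=\operatorname{diag}(d)$. Define the noise $w_k$ by

$$\Delta_{k+1}=(I-\alpha D)\Delta_k+\alpha\gamma DPW_k+\alpha w_k.$$

Fix a level $x$ and one of its leaves $\ell$, and let $q=\alpha d(\ell,1)$. Consider the following weighted walk on pairs.

- It starts at $o_x$ with weight one. At internal nodes it always takes the action toward $\ell$.
- At pair $z$ it jumps to the nominal successor with probability $\alpha d(z)$, and otherwise stays in place.
- A jump multiplies the weight by $\gamma$ times the probability that $P(\cdot|z)$ gives to the nominal successor.
- Let $S$ be its first arrival time at $\ell$, and set $T=\mathbb ES+m^{2/3}/q$. Whenever it jumps to $\ell$, at time $j$, it takes action $1$ if $j\le T$ and action $2$ otherwise.
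- It is removed on returning to the root.

Let the row vector $p_j^\ell$ list the expected weight at each pair at time $j$. Define

$$K_{j+1}(x,x')=\alpha\gamma\,(p_j^\ell DP)(o_{x'}),\qquad K=\sum_{j\ge1}K_j,$$

$$N_1=\alpha\sum_jp_j^\ell D\mathbf 1,\qquad N_2=q\sum_jp_j^\ell(\ell,1),\qquad N_3=q\sum_jp_j^\ell(\ell,1)^2.$$

These quantities depend on $x$, but by symmetry not on $\ell$.

**Lemma 5.** Under (10), each of $N_1/m$, $N_2/m^{2/3}$ and $N_3/m^{2/3}$ equals $1+O(m^{-1/12})$, with absolute constants.

*Proof.* The time $S$ is a sum of $m$ independent geometric variables with success probabilities at least $q$. Hence $\operatorname{Var}S\le m/q^2$.

The expected number of jumps from the loop pair is at most $q\,\mathbb E\max\{T-S,0\}+1$. Weights are at most one, so

$$N_3\le N_2\le m^{2/3}+\sqrt m+1.$$

There are exactly $m+1$ other jumps, so $m\vartheta^m\le N_1\le m+1+N_2$. The expected total number of jumps is at most $5m$.

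Now let $j$ be an integer in $[\mathbb ES+m^{7/12}/q,\,T]$. By Chebyshev's inequality, the walk is at the loop pair at time $j$ with probability at least $1-m^{-1/6}$. Its expected loss of weight is at most $5m(1-\vartheta)$. Hence $p_j^\ell(\ell,1)\ge1-6m^{-1/6}$. For large $m$, summing over these $j$ gives

$$N_3\ge(m^{2/3}-m^{7/12}-1)(1-6m^{-1/6})^2.\qquad∎$$

Every successor in the MDP is either nominal or a root. Therefore, if $\bar u(s)\ge u(s,a)$ for all $s,a$, then

$$p_j^\ell\big[(I-\alpha D)u+\alpha\gamma DP\bar u\big]\ge p_{j+1}^\ell u+\sum_{x'}K_{j+1}(x,x')\bar u(o_{x'}),\tag{12}$$

with equality if $u(s,a)=\bar u(s)$ for all $s,a$.

Apply (12) with $u=\bar u=1$ and sum over $j$. This shows that row $x$ of the nonnegative matrix $K$ sums to $1-(1-\gamma)N_1<1$.

Next apply (12) with $u=\bar u=\psi$, viewed as a function of the level. Since $\psi$ is even, summing over $j$ gives

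$$(K\psi)_x-\psi_x=(1-\gamma)\big(N_1\psi_x^\downarrow+N_2\,m^{1/3}\psi_x^\uparrow\big).\tag{13}$$

Finally, start from $W_k(o_x)\ge p_0^\ell\Delta_k$ and apply (12) repeatedly with $(u,\bar u)=(\Delta_{k-1-j},W_{k-1-j})$. We obtain

$$W_k(o_x)\ge Z_k^\ell+\sum_{j=1}^k\sum_{x'}K_j(x,x')W_{k-j}(o_{x'})+p_k^\ell\Delta_0,\qquad Z_k^\ell=\alpha\sum_{j<k}p_j^\ell w_{k-1-j}.$$

The middle term does not depend on $\ell$, and the last term tends to zero uniformly. Maximize over $\ell$ and take expectations. Since $W_k$ is bounded and the $K_j$ are summable, Fatou's lemma gives

$$b\ge g+Kb,\quad\text{where}\quad b_x=\liminf_k\mathbb EW_k(o_x),\quad g_x=\liminf_k\mathbb E\max_\ell Z_k^\ell.\tag{14}$$

### C.4. The gain from maximization

Let $G_m$ be the expected maximum of $|\mathcal A|^m$ independent standard Gaussian variables. It is classical that $G_m/\sqrt{2mL}\to1$ as $m\to\infty$.

**Lemma 6.** With the MDP and sampling scheme fixed, $g_x\ge G_m\sqrt{\alpha v_xN_3}-o(\sqrt\alpha)$ as $\alpha\to0$.

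*Proof.* Implicit constants here may depend on everything except $\alpha$ and $k$. Lemma 5 gives

$$\sum_j\|p_j^\ell\|_1=O(1/\alpha),\qquad\sum_j\|p_{j+1}^\ell-p_j^\ell\|_1\le2N_1=O(1).$$

Let $\zeta_k=e_{z_k}\big(r_{k+1}+\gamma V^*(s'_k)-Q^*(z_k)\big)$, where $e_z$ is a coordinate vector. As all actions are optimal,

$$w_k-\zeta_k=e_{z_k}\big(\gamma W_k(s'_k)-\Delta_k(z_k)\big)-D(\gamma PW_k-\Delta_k)=C_k\xi_k.$$

Here $\xi_k=(\Delta_k,W_k)$, and $C_k$ is a mean-zero matrix depending only on sample $k$.

*The term $C_k\xi_k$ is negligible.* We use the standard Poisson-equation decomposition [15]. The matrices $\hat C_k=\sum_{l\ge0}\mathbb E[C_{k+l}\mid\mathcal F_k]$ are uniformly bounded by geometric ergodicity, and vanish in the i.i.d. model. Write

$$C_k=(C_k+\hat C_{k+1}-\hat C_k)+(\hat C_k-\hat C_{k+1}).$$

The first bracket is a martingale difference. By Proposition 5.1, $\limsup_k\mathbb E\|\Delta_k\|_\infty^2\le2H\limsup_k\mathbb E\|\Delta_k\|_\infty=O(\sqrt\alpha)$. So for large $k$, this bracket contributes to $Z_k^\ell$ a term with second moment $O(\alpha^{3/2})$.

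The second bracket contributes $O(\alpha)$ by summation by parts, since $\xi_k$ is bounded and changes by $O(\alpha)$ per step. Both contributions are $o(\sqrt\alpha)$ in $L^1$.

*The term $\zeta_k$ is asymptotically Gaussian.* Write its contribution to $Z_k^\ell$ as $\sqrt\alpha(Y_\ell+Y'_\ell)$, where $Y_\ell$ collects the coordinate $(\ell,1)$. Then $Y'_\ell$ involves no loop coordinate.

Given $\mathcal F_k$ and $z_k$, the vector $\zeta_k$ has mean zero and covariance $v(z_k)e_{z_k}e_{z_k}^{\top}$. Thus $(Y_\ell,Y'_\ell)_\ell$ is a sum of martingale differences of size $O(\sqrt\alpha)$. Its predictable covariances are finite sums of terms

$$\alpha\,v(z)\sum_{j<k}p_j^\ell(z)p_j^{\ell'}(z)\mathbf 1\{z_{k-1-j}=z\}.$$

These terms have bounded means. Their variances are $O(\alpha)$, because the indicators have summable autocovariances. Each $Y_\ell$ has zero predictable covariance with all other components, and its variance tends to $v_xN_3$ as $k\to\infty$.

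Take any sequence $\alpha\to0$. For each $\alpha$ choose a large $k$ for which the preceding estimates hold, $\mathbb E\max_\ell Z_k^\ell$ is within $\alpha$ of $g_x$, and $\operatorname{Var}Y_\ell$ is within $\alpha$ of $v_xN_3$. Pass to a subsequence along which $N_3$ and the covariance matrices converge.

We use the martingale central limit theorem [16, Corollary 3.1] with the Cramér–Wold device. It states that a martingale array whose increments vanish uniformly, and whose predictable covariance converges in probability to a constant matrix, converges in law to the centered Gaussian with that covariance.

In the limit, the $Y_\ell$ are therefore i.i.d. Gaussian and independent of the centered vector $(Y'_\ell)$. For the limit variables, Jensen's inequality gives

$$\mathbb E\max_\ell(Y_\ell+Y'_\ell)\ge\mathbb E\max_\ell Y_\ell=G_m\sqrt{v_x\lim N_3}.$$

Second moments are bounded, so the expected maxima converge. As the sequence of step-sizes was arbitrary, the lemma follows. ∎

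### C.5. Proof of Theorem 4.3

Let $\phi=\sqrt{2\alpha LH^3}\,\psi$. Combining (11), (13) and Lemmas 5 and 6 gives

$$g_x+(K\phi)_x-\phi_x\ge m\sqrt{2\alpha LH}\,\big(\sigma_x+\psi_x^\uparrow+\psi_x^\downarrow-\delta_m\big)-o(\sqrt\alpha).$$

Here $\delta_m\to0$ as $m\to\infty$ with $J$ fixed. It does not depend on $\alpha$, on the sampling scheme, or on $\gamma$ subject to (10).

Choose $m$ with $\delta_m<\eta/2$. This fixes $\mathcal S$. By Lemma 4, for every $\gamma$ satisfying (10) and all small $\alpha$, we have $\phi\le g+K\phi$.

Together with (14), this yields $b-\phi\ge K(b-\phi)$. The row sums of $K$ are less than one, so iteration gives $b\ge\phi$.

Let $z=(\ell,2)$ for a leaf $\ell$ at level $0$. This pair moves to $o_0$ with probability one, so its update is

$$\Delta_{k+1}(z)=\Delta_k(z)+\alpha\mathbf 1\{z_k=z\}\big(\gamma W_k(o_0)-\Delta_k(z)\big).$$

In the i.i.d. model, taking expectations gives $\liminf_k\mathbb E\Delta_k(z)\ge\gamma b_0$.

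In the trajectory model, let $X_k=\gamma W_k(o_0)-\Delta_k(z)$. Stationarity gives $\mathbb E[\mathbf 1\{z_k=z\}X_k]=0$. With $j=\lceil\alpha^{-1/4}\rceil$ we have $|X_k-X_{k-j}|=O(\alpha^{3/4})$, and $\mathbb P(z_k=z\mid\mathcal F_{k-j})-d(z)$ is exponentially small in $j$. Hence $\mathbb EX_k=o(\sqrt\alpha)$.

In both models, therefore,

$$\liminf_k\mathbb E\Delta_k(z)\ge\gamma\sqrt{2\alpha LH^3}\,\big(\tfrac{\sqrt\pi}2-3\eta\big)-o(\sqrt\alpha).$$

Proposition 5.2 and bounded convergence give $\mathbb E\|Q_k^A-Q_k\|_\infty\to0$, so the same bound holds for SDQ. Running the construction with $\eta/8$ in place of $\eta$, and requiring $\gamma\ge1-\eta/4$, proves the theorem. ∎

### C.6. Proof of Corollary 4.4

(i) Choose $\alpha$ so that the first two terms of (2) sum to $\varepsilon-\varepsilon/\ln(1/\varepsilon)$. With $u=(1-\rho)k$ we have $\theta_k\le(1+u)e^{-u}/\rho$. The third term is therefore at most $\varepsilon/\ln(1/\varepsilon)$ once $u\ge(1+o(1))\ln(1/\varepsilon)$. Substituting $k=uH/(\alpha d_{\min})$ gives the claim.

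(ii) Suppose that $k_0$ samples suffice with step-size $\alpha$. Start both tables at zero, so that SDQ equals the reference system. On the MDP of C.2, the update gives

$$\alpha\|\zeta_k\|_\infty\le\|\Delta_{k+1}\|_\infty+\|\Delta_k\|_\infty.$$

Since $\mathbb E\|\zeta_k\|_\infty$ is a positive constant, $\alpha=O(\varepsilon)$. For small $\varepsilon$, Theorem 4.3 thus applies and gives

$$\alpha\le\frac{2\varepsilon^2}{(1-\eta)^2\pi LH^3}.$$

Now replace all rewards by $-1$, so that $Q^*\equiv-H$. For uniform $d$, taking expectations in the update gives $\min_z\mathbb E\Delta_k(z)\ge H\rho^k$. Hence

$$k_0\ge\frac{\ln(H/\varepsilon)}{-\ln\rho}\ge(1-o(1))\frac{H\ln(1/\varepsilon)}{\alpha d_{\min}}.$$

Substituting the bound on $\alpha$ completes the proof. ∎
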